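# COUNTING LINEAR TESTS: THE SAMPLE COMPLEXITY OF MAXIMIN CERTIFICATION UNDER ADAPTIVE MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender runs diagnostic episodes against an informed opponent and must then certify an ε-maximin policy from a library of candidate games. We ask how many episodes this takes when the library is arbitrary and each transcript law may deviate from it by σ in total variation, in a history-dependent way. We assume finitely many queries ($m$) and transcript symbols ($S$).

Enclose the possible laws of each model in polytopes, so that any group of models whose polytopes have a common point at every query shares an ε-maximin policy. Let $K$ be the fewest facets per polytope that achieve this. Every learner with expected gap at most ε needs $\log K/\log(mS)$ episodes. A frequency test certifies with probability $1-\delta$ after $O(m\log(mK/\delta)/\eta^2)$ episodes, with $K$ evaluated at deviation $\sigma+\eta$. Neither bound involves the library size or the policy dimension, and each is attained up to constants.

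If $m$ is fixed and all library laws are within divergence $O(\sigma^2)$ of a reference, the alphabet factor disappears. The cost is then of order $\log D/\sigma^2$, where $D$ is the fewest events whose probabilities determine a good policy. This holds up to constant factors in σ, a fixed shift in ε, and additive terms in the policy dimension and $\log(1/\sigma)$. In the same regime, with σ proportional to the separation, testing one model against a convex class symmetric about it costs the metric-entropy rate of learning the whole class.

## 1 INTRODUCTION

A defender who calibrates against an informed attacker sees transcripts whose law the attacker partly controls. Anonymous (2026) determined when a policy can still be certified. Take finitely many models, queries and symbols, a small error probability, and a learner that keeps only transcripts. Certification then fails exactly when some group of models with no common ε-maximin policy can produce one law at every query. Otherwise a test of transcript frequencies succeeds.

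That work leaves two gaps. It does not determine the number of episodes required, or whether testing frequencies is a good use of them. It also requires a correct library: 92% of its misspecified runs certified a policy whose gap exceeded the tolerance, and it names a test of library adequacy as its main missing component.

We treat both gaps by letting the transcript law leave the library by σ in each episode. Without such deviations, nonlinear statistics can be much stronger than frequencies. Collisions, for instance, test uniformity on $S$ symbols with $O(\sqrt S)$ observations. We show that, for a fixed pool and a fixed σ, history-dependent deviations remove such polynomial advantages in every problem of this kind. Any learner that withstands them can be converted into a list of linear tests, and the logarithm of the shortest list measures the cost of the problem.

We make three contributions, all for finite pools and alphabets.

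1. For arbitrary libraries, we bound the sample complexity on both sides by the logarithm of a facet count. The bounds differ by a factor $O(m\log(mS)/\eta^2)$ at constant confidence, and by a margin η in the deviation (Theorem 4.1). The conversion also holds model by model for sequential learners with small error probability (Theorem 5.1).
2. When each episode carries bounded information, a single dictionary of events serves all models, and the bounds do not depend on the alphabet (Theorem 4.2). Under the conditions in the abstract they match up to constants (Corollary 4.3).
3. We derive entropy bounds for adequacy testing inside a convex symmetric class, when the deviation is proportional to the separation and the divergences are of the order of its square (Theorem 4.4).

## 2 RELATED WORK

The closest general result is the hybrid decision-estimation coefficient of Chen & Rakhlin (2025). It covers adaptive selection from constrained sets and arbitrary query spaces. For metric-based losses, its general upper and lower bounds differ by a factor $\log|\Theta|$ in sample size, where Θ is the library. Our bounds have no such factor and allow infinite libraries and non-metric losses, but they pay for the pool size. Error exponents for two convex hypotheses are known (Brandão et al., 2020; Modak et al., 2025). Vallinayagam et al. (2026) study the sample complexity of two contaminated simple hypotheses, and Larsson et al. (2026) characterize when a nontrivial test exists.

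The sufficiency of linear tests is classical. It underlies minimum-distance estimation (Yatracos, 1985; Donoho & Liu, 1988; Zhu et al., 2022) and the robustness of statistical-query algorithms (Blanc et al., 2022). Our upper bounds are of this kind, and our contribution is the converse. Particular testing problems were known to become about as hard as learning under contamination (Valiant & Valiant, 2011; Diakonikolas et al., 2017; Canonne et al., 2023). Blanc & Valiant (2025) relate oblivious and adaptive contamination for every task with polynomial overhead, without determining either complexity.

Several tools are inherited. Backward induction over uncertainty sets is robust dynamic programming (Iyengar, 2005). Extracting a one-sample statistic from a many-sample test follows the hybrid arguments used in learning by refutation (Kothari & Livni, 2018). Lemma A.3 is the regularity argument of Trevisan et al. (2009), in the divergence-radius form that Feldman (2017) uses for statistical queries. The double sampling in Lemma A.5 follows Haussler & Welzl (1987).

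## 3 PROBLEM SETTING

**Games and objective.** The library Θ is any nonempty set of zero-sum games with payoffs in $[0,1]$. Defender policies form a compact convex set $X$ of affine dimension $p$. Write

$$\mathrm{Gap}_\theta(x)=v_\theta^\star-\min_y x^\top A_\theta y,\qquad \Gamma(C)=\min_{x\in X}\sup_{\theta\in C}\mathrm{Gap}_\theta(x),$$

with $v_\theta^\star$ the maximin value and $\Gamma(\varnothing)=0$. A minimizer is a *robust policy* for $C$. We use only that $\mathrm{Gap}_\theta$ takes values in $[0,1]$ and is a supremum of affine functions whose oscillation on $X$ is at most one.

Hypothesis tests are a special case. Take $X=[0,1]$, read $x$ as the probability of rejection, and give null models gap $x$ and alternatives gap $1-x$. A group containing both kinds has $\Gamma=1/2$.

**Feedback and misspecification.** There are $m$ queries and an alphabet $\mathcal Z$ of $S\ge2$ symbols. At query $q$, the attacker's best responses in model θ induce a nonempty compact convex set $\mathcal P_\theta(q)$ of laws on $\mathcal Z$. Let $\mathcal P_\theta^\sigma(q)$ be the laws within total variation σ of this set. A *σ-selector* for θ sees the past queries and transcripts and the current query $q$, and then picks a law in $\mathcal P^\sigma_\theta(q)$. The case $\sigma=0$ is the model of Anonymous (2026).

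A learner may randomize and choose queries adaptively, and it observes only the transcripts. Let $n(\varepsilon,\sigma)$ be the fewest episodes with which some learner achieves $\mathbb E\,\mathrm{Gap}_\theta(\hat x)\le\varepsilon$ under every θ and every σ-selector. A learner that returns an ε-maximin policy with probability $1-\delta$ has expected gap at most $\varepsilon+\delta$, so our lower bounds cover it too.

**Envelopes.** A *profile* $R=(R_q)_q$ assigns one law to each query. An *envelope at level σ* is a family of polytopes $E_\theta(q)\supseteq\mathcal P_\theta^\sigma(q)$. It *has $K$ facets* if each polytope is cut out of the simplex by at most $K$ closed halfspaces. Its confidence set is

$$C_E(R)=\{\theta: R_q\in E_\theta(q)\text{ for all }q\}.$$

The envelope is *ε-sufficient* if $\Gamma(C_E(R))\le\varepsilon$ for every profile $R$. This says that the enlarged library has no joint obstruction. Let $K(\varepsilon,\sigma)\ge1$ be the fewest facets of an ε-sufficient envelope at level σ.

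**Dictionaries.** A *dictionary* $F$ is a set of pairs $(q,L)$ with $L\subseteq\mathcal Z$. Put

$$d_F(R,P)=\max_{(q,L)\in F}|R_q(L)-P_q(L)|,$$

$$C_F(R,s)=\Big\{\theta: d_F(R,P)\le s\text{ for some }P\in\textstyle\prod_q\mathcal P_\theta(q)\Big\}.$$

Let $D(\varepsilon,s)\ge1$ be the smallest size of a dictionary with $\Gamma(C_F(R,s))\le\varepsilon$ for every $R$. The frequency test of Anonymous (2026) uses the dictionary of single symbols.

The numbers $K$ and $D$ depend only on the library, and their definitions mention no learner or selector. A minimum over an empty set is $\infty$, and logarithms are natural.

**Running example: a biased deck.** There is one query, $S$ is even, and $0<\beta\le1/20$. The null law ν is uniform. Let $\mathcal C$ be the laws with $|Q(z)-1/S|\le20\beta/S$ for all $z$. The alternatives are the members of $\mathcal C$ at distance at least β from ν. For fixed β and $\sigma=0$, $O(\sqrt S)$ episodes suffice (Paninski, 2008). At $\sigma=\beta/8$ we will find the rate $S/\beta^2$.

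## 4 CERTIFICATION AND SAMPLE COMPLEXITY

All proofs are in Appendix A. The profile of empirical transcript frequencies is $\hat P$.

### 4.1 ARBITRARY LIBRARIES

**Theorem 4.1 (Facets and episodes).** *Let $\varepsilon,\sigma\ge0$ and $\eta,\delta\in(0,1)$.*

1. *Every library satisfies*
$$n(\varepsilon,\sigma)\ \ge\ \frac{\log K(\varepsilon,\sigma)}{\log(mS)}.$$
2. *Let $E$ attain $K=K(\varepsilon,\sigma+\eta)<\infty$. Run each query $N=\lceil\log(mK/\delta)/(2\eta^2)\rceil$ times and return a robust policy for $C_E(\hat P)$. Under every model and σ-selector, this policy is ε-maximin with probability at least $1-\delta$. Hence $n(\varepsilon+\delta,\sigma)\le mN$.*

For part 1, consider the opponent's optimal attack on a given learner. At each history, the opponent maximizes a linear function of the next law. Each history therefore contributes one halfspace, and laws inside all these halfspaces cannot improve the attack. The learner remains correct on the resulting polytopes, so they contain no joint obstruction.

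Together the two parts turn a guarantee in expectation into a certificate. The tolerance is unchanged, and high confidence costs only an additive $O(m\log(1/\delta)/\eta^2)$ episodes.

### 4.2 BOUNDED INFORMATION AND A MATCHED CHARACTERIZATION

The factor $\log S$ reflects the information that one transcript can carry. Say that the library has *information radius at most $I$* if some profile ν satisfies $\mathrm{KL}(P\|\nu_q)\le I$ for all θ, all $q$ and all $P\in\mathcal P_\theta(q)$. This condition restricts only the library. The deviations remain arbitrary.

**Theorem 4.2 (One dictionary for all models).** *Let $\varepsilon,\sigma,s\ge0$ and $\alpha,\eta,\delta\in(0,1)$.*

1. *Suppose the information radius is at most $I>0$, and put $k=\lceil mI/(2\eta^2)\rceil$. For every integer $n\ge\max\{1,n(\varepsilon,2s+4\eta)\}$,*
$$\log D(\varepsilon+2\alpha,s)\ \le\ (k+1)\Big[\frac{4nI+2}{\alpha}+p\log\frac3\alpha+2\log\frac{21nk}{\eta}\Big].$$
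2. *For any library, let $F$ attain $D=D(\varepsilon,\sigma+\eta)<\infty$. Run each query $N=\lceil\log(2D/\delta)/(2\eta^2)\rceil$ times and return a robust policy for $C_F(\hat P,\sigma+\eta)$. Under every model and σ-selector, this policy is ε-maximin with probability at least $1-\delta$.*

**Corollary 4.3 (Matching up to constants).** *Let $\sigma,\alpha\in(0,1)$ and $\varepsilon\ge\alpha$, and suppose the information radius is at most $\Lambda\sigma^2$. There is a constant $C$, depending only on $m$, Λ and α, such that*

$$\frac{\log D(\varepsilon+2\alpha,\ \sigma/6)}{C}-p-\log\frac2\sigma\ \le\ \sigma^2\,n(\varepsilon,\sigma)\ \le\ C\log\big(2D(\varepsilon-\alpha,\ 2\sigma)\big).$$

The corollary covers a fixed deviation level with bounded information. It also covers local problems in which the deviation and the signal shrink together. In both cases the bounds are free of the alphabet and the library size. Thus a frequency test, measured in a suitable norm $d_F$, is optimal up to the stated constants, shifts and additive terms.

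Part 1 is also a converse to the robustness of statistical queries. Whatever the learner does, its task can be solved at tolerance $\varepsilon+2\alpha$ from $D$ nonadaptive statistical queries of accuracy $s$.

### 4.3 THE COST OF TESTING ADEQUACY

An adequacy test takes the library as its null and any specified family of other games as its alternative. Theorems 4.1 and 4.2 apply with $p=1$. In the following case the answer is an explicit entropy.

**Theorem 4.4 (Adequacy at the learning rate).** *Let $m=1$ and $\beta\in(0,1)$. Let $\mathcal C$ be a convex set of laws such that $2\nu-Q\in\mathcal C$ and $\mathrm{KL}(Q\|\nu)\le\Lambda\beta^2$ for all $Q\in\mathcal C$. Let $H(r)$ be the logarithm of the largest size of a subset of $\mathcal C$ with pairwise total variation distances at least $r$.*

*Let $n^\star$ be the fewest episodes that test ν against $\{Q\in\mathcal C:\mathrm{TV}(Q,\nu)\ge\beta\}$, with both errors at most $1/3$ under $(\beta/8)$-selectors. Then, for a constant $C$ depending only on Λ,*

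$$\frac{H(2\beta)}C-\log\frac2\beta\ \le\ \beta^2n^\star\ \le\ C\big(1+H(\beta/4)\big).$$

Entropy divided by $\beta^2$ is the rate at which minimum-distance estimation learns an unknown member of $\mathcal C$ to accuracy $O(\beta)$ (Yatracos, 1985). Under these hypotheses, checking one candidate model costs that same rate, up to the scale of the entropy and the logarithmic term.

### 4.4 SHARPNESS

**Proposition 4.5 (The factors are needed).** *There are absolute constants $c,C>0$ for which the following hold.*

1. *For each integer $\ell\ge1$ and $S\ge(8192\ell)^2$, some one-query problem has $n(1/4,1/10)\le C\ell$ and $\log K(1/4,1/10)\ge(\ell/20)\log S$.*
2. *In the running example $K(0,\beta/4)\le2^S$. If $S\ge C\log(2/\beta)$, then $n(1/3,\beta/8)\ge cS/\beta^2$.*
3. *For each $m$ and $\sigma<1/2$, some problem has $K(0,\sigma)=1$ and $n(1/3,\sigma)\ge m/3$.*
4. *For each even $S$, some one-query problem with $p=S-1$ and information radius at most $\log2$ has $n(\sigma,\sigma)\le1$ for all σ, while $D(\varepsilon,s)\ge e^{s^2S}/20$ for all $\varepsilon<0.4$.*

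Items 1 and 2 attain the two sides of Theorem 4.1. Item 3 shows that its upper bound needs the factor $m$. Item 4 shows that Theorem 4.2 needs a term linear in $p$.

## 5 ALGORITHM AND STOPPING

A sequential learner may stop early on easy models. The conversion to frequency tests preserves this.

**Algorithm 1.** The inputs are $\varepsilon,\eta,\delta$ and envelopes $E^1,E^2,\dots$. For $j=1,2,\dots$:

1. Bring the count of every query up to $N_j=\big\lceil\log\big(2m(mS)^jj(j+1)/\delta\big)/(2\eta^2)\big\rceil$.
2. Form $C_j=C_{E^j}(\hat P)$. If it is empty, reject the library.
3. If $\Gamma(C_j)\le\varepsilon$, return a robust policy for $C_j$.

**Theorem 5.1 (Conversion model by model).** *Let $\delta_0<1/(p+2)$ and $\eta,\delta\in(0,1)$. Suppose that, under every θ and $(\sigma+\eta)$-selector, a sequential learner*

- *returns a policy with gap above ε with probability at most $\delta_0$, and*
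- *returns some policy within $T(\theta)\in\{1,2,\dots\}$ episodes with probability at least $1-\delta_0$.*

*Then there are envelopes for Algorithm 1 with the following property. Under every θ and σ-selector, with probability at least $1-\delta$, every $C_j$ contains θ and an ε-maximin policy is returned within*

$$mN_{T(\theta)}=O\Big(\frac m{\eta^2}\Big[T(\theta)\log(mS)+\log\frac1\delta\Big]\Big)\quad\text{episodes.}$$

**Scope and limitations.** The lower bounds use history-dependent deviations, and the upper bounds need a positive margin η. We therefore do not characterize exactly specified problems. The bounds lose factors polynomial in $m$, so they do not describe the best acquisition rule for a large pool. The envelopes and dictionaries can be exponentially large, and we claim no computational efficiency. Finally, the certificates bound the gap in a library game. Transferring them to a deployed game outside the library needs a bound on payoff error, as in Anonymous (2026).

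## 6 CONCLUSION

The absence of a joint obstruction decides whether a finite library can be certified. Under adaptive misspecification with a fixed pool, the number of linear tests needed to rule out such an obstruction also measures the cost, for arbitrary libraries. The loss is logarithmic in the alphabet for a fixed margin. It is constant under the conditions of Corollary 4.3, apart from the shifts and additive terms stated there. Two problems remain open: a comparable characterization for large query pools, and efficient construction of nearly smallest dictionaries in structured games.

## A PROOFS OF THE MAIN RESULTS

A history $h$ is a sequence of query–symbol pairs, and $hqz$ extends it by one pair. The random history after $t$ episodes is $H_t$. For a law $P$ and a function $b$, write $Pb=\sum_zP(z)b(z)$.

Given $h$, the learner's private seed has its prior law conditioned on producing the queries of $h$ when fed the symbols of $h$. This conditional law does not depend on the selector. A learner therefore determines query probabilities $\lambda(q\mid h)$ and a mean output $x(h)=\mathbb E[\hat x\mid H_n=h]\in X$, both independent of the selector. Define them arbitrarily at histories the learner cannot produce. Write $\mathbb E_R$ and $\mathbb P_R$ for the experiment in which query $q$ always has law $R_q$, and put $x_R=\mathbb E_R\,x(H_n)$.

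### A.1 Envelopes

**Lemma A.1 (Linearization).** *Fix an $n$-episode learner, a model θ and a real function $u$ of $H_n$. Suppose $\mathbb Eu\le v$ under every σ-selector for θ. Then there are polytopes $E(q)\supseteq\mathcal P^\sigma_\theta(q)$, each defined by at most $(mS)^n$ halfspaces, such that $\mathbb E_Ru\le v$ whenever $R_q\in E(q)$ for all $q$.*

*Proof.* Put $V=u$ on histories of length $n$. For shorter histories define

$$V(h,q)=\max_{P\in\mathcal P^\sigma_\theta(q)}\sum_zP(z)V(hqz),\qquad V(h)=\sum_q\lambda(q\mid h)V(h,q).$$

The maximizers form a σ-selector, so $V(\varnothing)\le v$. Let

$$E(q)=\Big\{P:\ \sum_zP(z)V(hqz)\le V(h,q)\ \text{ for all }h\text{ of length below }n\Big\}.$$

This set contains $\mathcal P^\sigma_\theta(q)$ and uses $\sum_{t<n}(mS)^t\le(mS)^n$ halfspaces. If $R_q\in E(q)$ for all $q$, then $V(H_t)$ is a supermartingale under $\mathbb P_R$. Hence $\mathbb E_Ru\le V(\varnothing)\le v$. □

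**Lemma A.2 (Concentration).** *Let $A$ and $B$ be convex sets of laws at total variation distance at least η. If each of $N$ observations has conditional law in $A$ given the past, their empirical law lies in $B$ with probability at most $e^{-2N\eta^2}$.*

*Proof.* Assume $B\neq\varnothing$ and pass to closures. Since $\mathrm{TV}(R,P)=\max_{\psi\in[0,1]^{\mathcal Z}}(R-P)\psi$, the minimax theorem gives one $\psi\in[0,1]^{\mathcal Z}$ with $\min_{R\in B}R\psi\ge\max_{P\in A}P\psi+\eta$. Apply the Azuma–Hoeffding inequality to the values of ψ, which lie in an interval of length one. □

*Proof of Theorem 4.1.* For part 1, assume $n=n(\varepsilon,\sigma)$ is finite and take a learner attaining it. For each θ let $u_\theta(h)=\mathrm{Gap}_\theta(x(h))$. Jensen's inequality gives $\mathbb Eu_\theta\le\varepsilon$ under every σ-selector for θ. Lemma A.1 supplies polytopes $E_\theta(q)$. For any profile $R$ and any $\theta\in C_E(R)$,

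$$\mathrm{Gap}_\theta(x_R)\le\mathbb E_Ru_\theta\le\varepsilon.$$

The policy $x_R$ does not depend on θ, so $\Gamma(C_E(R))\le\varepsilon$. Thus $K(\varepsilon,\sigma)\le(mS)^n$.

For part 2, let θ be the true model. The laws violating a given halfspace of $E_\theta(q)$ form a convex set disjoint from $\mathcal P_\theta^{\sigma+\eta}(q)$. This set is at distance at least η from $\mathcal P_\theta^\sigma(q)$. Lemma A.2 and a union bound give

$$\mathbb P\{\theta\notin C_E(\hat P)\}\le mKe^{-2N\eta^2}\le\delta.$$

When $\theta\in C_E(\hat P)$, sufficiency makes the returned policy ε-maximin for θ. □

*Proof of Theorem 5.1.* For each $j$, truncate the learner at $j$ episodes, padding with ignored queries if it stops earlier. For each θ, apply Lemma A.1 at level $\sigma+\eta$ to two functions of $H_j$:

- the conditional probability that a policy with $\mathrm{Gap}_\theta>\varepsilon$ has been returned;
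- the conditional probability that no policy has been returned.

In each case take $v$ to be the worst-case expectation. Intersecting the two polytopes gives $E^j_\theta(q)$, with at most $2(mS)^j$ halfspaces.

Let θ be the true model. As in the previous proof, $\theta\notin C_j$ has probability at most $\delta/(j(j+1))$. So with probability at least $1-\delta$, all the $C_j$ contain θ. On this event the library is never rejected and any returned policy is ε-maximin.

Suppose stage $j=T(\theta)$ is reached, and let $R$ be the observed frequency profile. Since $\theta\in C_j$, the learner returns a policy by time $j$ with $\mathbb P_R$-probability at least $1-\delta_0$. For each $\theta'\in C_j$, it returns a policy that is bad for $\theta'$ by that time with $\mathbb P_R$-probability at most $\delta_0$. Because $(p+2)\delta_0<1$, any $p+1$ members of $C_j$ share an ε-maximin policy. The sets of such policies are compact and convex, so Helly's theorem gives $\Gamma(C_j)\le\varepsilon$. The algorithm therefore stops. □

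### A.2 Dictionaries

Fix ν, $I$, η and $k=\lceil mI/(2\eta^2)\rceil$. Let $\mathcal B$ be the set of profiles with $\mathrm{KL}(R_q\|\nu_q)\le I$ for every $q$.

We use the following theorem of Csiszár (1975). If a closed convex set of laws contains a law of finite divergence from $R$, then $\mathrm{KL}(\cdot\|R)$ has a unique minimizer $R^+$ on that set. Moreover, every $P$ in the set satisfies

$$\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|R^+)+\mathrm{KL}(R^+\|R).$$

**Lemma A.3 (A net with local dictionaries).** *Assign to each $R\in\mathcal B$ a dictionary $G(R)$ of size at most $J$, where $J\ge1$. There is $\mathcal N\subseteq\mathcal B$ with $|\mathcal N|\le(3J)^k$ such that every $P\in\mathcal B$ has some $R\in\mathcal N$ with $d_{G(R)}(P,R)\le\eta$.*

*Proof.* Given $R\in\mathcal B$, a pair $(q,L)\in G(R)$ and a sign, define a child of $R$ by replacing $R_q$ with its projection $R_q^+$ onto

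$$\{Q:\ \mathrm{KL}(Q\|\nu_q)\le I,\ \ \pm(Q(L)-R_q(L))\ge\eta\},$$

whenever this set contains a law of finite divergence from $R_q$. Let $\mathcal N$ consist of the profiles reached from ν in at most $k$ steps. Its size is at most $\sum_{i\le k}(2J)^i\le(3J)^k$.

Fix $P\in\mathcal B$ and start at ν. While $d_{G(R)}(P,R)>\eta$, move to a child whose constraint set contains $P_q$. By Csiszár's theorem and Pinsker's inequality, each step lowers $\sum_q\mathrm{KL}(P_q\|R_q)$ by at least $2\eta^2$. This sum is nonnegative and starts at no more than $mI$, so the walk ends within $k$ steps. □

The next lemma lets a selector imitate $R$ on one statistic while keeping its divergence from ν small.

**Lemma A.4 (Steering).** *Let $P,R$ be laws and $b:\mathcal Z\to\mathbb R$. Suppose $R(b\ge t)\le P(b\ge t)+\sigma$ for all $t$. Then some law $P'$ lies coordinatewise between $P$ and $R$ and satisfies $\mathrm{TV}(P',P)\le\sigma$ and $P'b\ge Rb$. For every law μ, it also satisfies $\mathrm{KL}(P'\|\mu)\le\mathrm{KL}(P\|\mu)+\mathrm{KL}(R\|\mu)$.*

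*Proof.* If $\mathrm{TV}(P,R)\le\sigma$, take $P'=R$. Otherwise modify $P$ in two ways. Fill mass σ of the deficit $(R-P)_+$, starting from the largest values of $b$. Remove mass σ of the surplus $(P-R)_+$, starting from the smallest values of $b$. For $L=\{b\ge t\}$ there are three cases.

- If less than σ was added inside $L$, its whole deficit was filled, so $P'\ge R$ on $L$.
- If any mass was removed inside $L$, the whole surplus outside $L$ was removed, so $P'\le R$ outside $L$.
- Otherwise $P'(L)=P(L)+\sigma$.

In every case $P'(L)\ge R(L)$. Integrating over $t$ gives $P'b\ge Rb$.

Finally, $\mathrm{KL}(P\|\mu)=\sum_z\mu(z)f(P(z)/\mu(z))$ with $f(y)=y\log y-y+1$. The function $f$ is convex and nonnegative, so its value between two points is at most the sum of its values at those points. □

**Lemma A.5 (A dictionary for one reference).** *Fix a learner with $n\ge1$ episodes, a function $u$ of $H_n$ with values in $[0,1]$, a profile $R\in\mathcal B$ and $a\ge0$. Put $w=\exp(-(2nI+1)/\alpha)$.*

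*There is a dictionary $G$ of size at most $(12nk/(\eta w))^2$ with the following property. For every $P\in\mathcal B$ with $d_G(P,R)\le a$, some selector that stays within total variation $a+3\eta$ of $P_q$ at each query $q$ achieves $\mathbb Eu\ge\mathbb E_Ru-\alpha$.*

*Proof.* *Events attached to a history.* Put $W=u$ on histories of length $n$. For shorter histories define

$$W(h,q)=\sum_zR_q(z)W(hqz),\qquad W(h)=\sum_q\lambda(q\mid h)W(h,q).$$

Then $W\in[0,1]$ and $W(\varnothing)=\mathbb E_Ru$. Let $b_{hq}(z)=W(hqz)$. For integers $1\le j\le1/\eta$, let $L_{hq,j}$ be the smallest set of the form $\{b_{hq}\ge t\}$ with $R_q$-mass at least $j\eta$.

For a complete history ω, let $G_\omega$ collect the pairs $(q,L_{hq,j})$ over all $j$ and all $n$ steps $(h,q)$ of ω. Thus $|G_\omega|\le n/\eta$. Call ω *revealing* for $P$ if $d_{G_\omega}(P,R)>a+2\eta$.

*The selector.* Fix $P\in\mathcal B$. Call a step $(h,q)$ *good* if $|P_q(L_{hq,j})-R_q(L_{hq,j})|\le a+2\eta$ for all $j$. At a good step, take any $L=\{b_{hq}\ge t\}$ and put $j=\lfloor R_q(L)/\eta\rfloor$. If $j\ge1$, then $L\supseteq L_{hq,j}$, so

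$$P_q(L)\ge j\eta-a-2\eta\ge R_q(L)-a-3\eta.$$

The same inequalities hold trivially if $j=0$. So Lemma A.4 applies with $\sigma=a+3\eta$, and the selector plays the resulting law. At every other step it plays $P_q$.

Under this selector, $W$ stopped just after the query of the first bad step is a submartingale. Its final value equals $u$ unless ω is revealing. Hence

$$\mathbb Eu\ge\mathbb E_Ru-\mathbb P\{\omega\text{ is revealing for }P\}.\tag{A.1}$$

*Change of measure.* Every law played at query $q$ has divergence at most $2I$ from $\nu_q$. By the chain rule, the law of ω has divergence at most $2nI$ from $\mathbb P_\nu$. Data processing gives, for every event $A$,

$$\mathbb P(A)\log\frac1{\mathbb P_\nu(A)}\le2nI+\log2.$$

Call $P$ *exposed* if $\mathbb P_\nu\{\omega\text{ is revealing for }P\}\ge w$. If $P$ is not exposed, the last term of (A.1) is at most α. It remains to find a small $G$ with $d_G(P,R)>a$ for every exposed $P$.

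*Sampling the dictionary.* Let $r=\lceil128nk^2/(\eta w^2)\rceil$. Draw independent histories $\omega_1,\dots,\omega_r$ from $\mathbb P_\nu$ and set $G=\bigcup_iG_{\omega_i}$. Then $|G|\le rn/\eta\le(12nk/(\eta w))^2$. Let $\mathcal A$ be the event that some exposed $P$ has $d_G(P,R)\le a$.

Draw a second independent sample $\omega_1',\dots,\omega_r'$. Let $\mathcal A'$ be the event that some $P\in\mathcal B$ has $d_G(P,R)\le a$ while at least $rw/2$ of the $\omega_i'$ are revealing for it. Since $rw\ge8$, Chebyshev's inequality gives $\mathbb P(\mathcal A')\ge\mathbb P(\mathcal A)/2$.

Condition on the unordered pairs $\{\omega_i,\omega_i'\}$. Apply Lemma A.3 with one constant dictionary, the union of the $2r$ dictionaries attached to these histories. This gives a net of size at most $(6rn/\eta)^k$ that does not depend on the order within pairs.

For a net point $P^\circ$, mark a history ω if $d_{G_\omega}(P^\circ,R)>a+\eta$. On $\mathcal A'$, a net point within η of $P$ marks none of the $\omega_i$ and at least $rw/2$ of the $\omega_i'$. For a fixed net point this has conditional probability at most $2^{-rw/2}$, because the orders within pairs are independent and uniform. Using $\log y\le\sqrt y$,

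$$\mathbb P(\mathcal A)\le2\Big(\frac{6rn}\eta\Big)^k2^{-rw/2}\le\exp\Big(k\sqrt{\frac{12rn}\eta}-\frac{rw}3\Big)<1.$$

The last inequality holds because $r>108nk^2/(\eta w^2)$. Any sample outside $\mathcal A$ gives the required dictionary. □

*Proof of Theorem 4.2.* For part 1, take an $n$-episode learner with expected gap at most ε under all $(2s+4\eta)$-selectors. Put $a=2s+\eta$.

Affine functions on $X$, modulo constants, form a $p$-dimensional space normed by oscillation. Its unit ball contains an α-net $\mathcal V$ of size at most $(3/\alpha)^p$. For each $R\in\mathcal B$ and $v\in\mathcal V$, apply Lemma A.5 to $u(h)=v(x(h))-\min_Xv$. Let $G(R)$ be the union of these dictionaries over $v$. Its size is at most

$$J=(3/\alpha)^p\big(12nk/(\eta w)\big)^2.$$

We claim that

$$P\in\textstyle\prod_q\mathcal P_\theta(q),\quad d_{G(R)}(P,R)\le a\quad\Longrightarrow\quad\mathrm{Gap}_\theta(x_R)\le\varepsilon+2\alpha.\tag{A.2}$$

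Let $g$ be one of the affine functions whose supremum is $\mathrm{Gap}_\theta$. Choose $v\in\mathcal V$ such that $g-v$ has oscillation at most α. Since $a+3\eta=2s+4\eta$, Lemma A.5 gives a $(2s+4\eta)$-selector for θ under which $x'=\mathbb E\hat x$ satisfies $v(x')\ge v(x_R)-\alpha$. Therefore

$$g(x_R)\le g(x')+2\alpha\le\mathbb E\,\mathrm{Gap}_\theta(\hat x)+2\alpha\le\varepsilon+2\alpha.$$

Taking the supremum over $g$ proves (A.2).

Now apply Lemma A.3 to the assignment $R\mapsto G(R)$, and set $F=\bigcup_{R\in\mathcal N}G(R)$. Then $|F|\le(3J)^{k+1}$, whose logarithm is at most the stated bound.

Let $T$ be any profile with $C_F(T,s)\ne\varnothing$. Some library profile $P^0\in\mathcal B$ has $d_F(T,P^0)\le s$. Choose $R\in\mathcal N$ with $d_{G(R)}(P^0,R)\le\eta$. Every $\theta\in C_F(T,s)$ has a profile $P$ with $d_F(P,P^0)\le2s$, and so $d_{G(R)}(P,R)\le a$. By (A.2), the single policy $x_R$ has gap at most $\varepsilon+2\alpha$ on all of $C_F(T,s)$. This proves part 1.

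For part 2, let θ be the true model and let $\bar P_q$ be the average conditional law over the $N$ uses of $q$. By convexity, $\bar P_q\in\mathcal P^\sigma_\theta(q)$. The Azuma–Hoeffding inequality gives $d_F(\hat P,\bar P)\le\eta$ with probability at least $1-2De^{-2N\eta^2}\ge1-\delta$. On this event $\theta\in C_F(\hat P,\sigma+\eta)$, so the returned policy is ε-maximin. □

*Proof of Corollary 4.3.* For the left inequality, apply Theorem 4.2(1) with $I=\Lambda\sigma^2$, $s=\eta=\sigma/6$ and $n=\max\{1,n(\varepsilon,\sigma)\}$. Then $k=\lceil18m\Lambda\rceil$, and $\log n\le\sigma^2n+2\log(1/\sigma)$. This gives

$$\log D(\varepsilon+2\alpha,\sigma/6)\le C\big[\sigma^2n(\varepsilon,\sigma)+p+\log(2/\sigma)\big].$$

For the right inequality, apply Theorem 4.2(2) at tolerance $\varepsilon-\alpha$ with $\eta=\sigma$ and $\delta=\alpha$. □

### A.3 Adequacy and the examples

*Proof of Theorem 4.4.* Put $\sigma=\beta/8$. With the testing losses of Section 3, $n^\star=n(1/3,\sigma)$.

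Apply Corollary 4.3 with $\alpha=1/13$, so that $1/3+2\alpha<1/2$. It gives a dictionary $F$ with $\log|F|\le C'[\beta^2n^\star+\log(2/\beta)]$ for which $C_F(\nu,\sigma/6)$ contains no alternative. Lemma A.3, with the constant dictionary $F$ and $\eta=\sigma/6$, covers $\mathcal C$ by at most $(3|F|)^k$ balls of $d_F$-radius $\sigma/6$. Here $k$ and $C'$ depend only on Λ.

Suppose $Q,Q'\in\mathcal C$ lie in one ball and $\mathrm{TV}(Q,Q')\ge2\beta$. By symmetry and convexity, $Q''=\nu+(Q-Q')/2$ belongs to $\mathcal C$. It satisfies $\mathrm{TV}(Q'',\nu)\ge\beta$ and $d_F(Q'',\nu)\le\sigma/6$, which is a contradiction. Hence $H(2\beta)\le k\log(3|F|)$, and the lower bound follows.

For the upper bound, take a maximal $(\beta/4)$-separated set $\{Q_i\}$ of alternatives. Let $F$ consist of the events $\{z:Q_i(z)>\nu(z)\}$, so that $\log|F|\le H(\beta/4)$. Every alternative $Q$ has $d_F(Q,\nu)\ge3\beta/4$. No set $C_F(T,\beta/4)$ therefore contains both the null and an alternative, and $D(0,\beta/4)\le|F|$. Apply Theorem 4.2(2) with $\eta=\beta/8$ and $\delta=1/3$. □

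*Proof of Proposition 4.5.* Items 1–3 use the testing losses. Write $U_A$ for the uniform law on $A$.

*Item 1.* Let $\sigma=1/10$. The null channel is $\{P:\max_zP(z)\le1/(8\ell)\}$. The alternatives are the laws $U_A$ with $|A|=\ell$.

Record the symbols of $\ell$ episodes, and check whether the next symbol is among them. Under the null this happens with probability at most $1/8+\sigma=0.225$. Under $U_A$, let $a_t$ be the expected fraction of $A$ seen after $t$ episodes. Then $a_{t+1}\ge a_t+(1-\sigma-a_t)/\ell$, so $a_\ell\ge(1-\sigma)(1-1/e)$. The check succeeds with probability at least $a_\ell-\sigma>0.46$. Both bounds hold given any earlier history. By the Azuma–Hoeffding inequality, a constant number of repetitions gives errors at most $1/4$.

A sufficient envelope must exclude every $U_A$ from the null polytope. Take one of its halfspaces, $\{R:R\phi\le t\}$. Let $T$ be a set of $8\ell$ symbols with the largest values of φ, and let $z^*$ maximize φ. The law $R_0=(1-\sigma)U_T+\sigma\delta_{z^*}$ belongs to the halfspace. If $|A\cap T|\le\sigma\ell$, then

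$$U_A\phi\le\sigma\phi(z^*)+(1-\sigma)\min_T\phi\le R_0\phi\le t.$$

So the halfspace excludes only sets $A$ with $|A\cap T|>\ell/10$. These form a fraction at most $2^\ell(8\ell/S)^{\ell/10}$ of all sets of size $\ell$. Consequently

$$\log K\ge\frac\ell{10}\log\frac S{8192\ell}\ge\frac\ell{20}\log S.$$

*Item 2.* Total variation balls of radius $\beta/4$ are defined by at most $2^S$ halfspaces, and the null ball meets no alternative ball. Thus $K(0,\beta/4)\le2^S$.

The class $\mathcal C$ is convex and symmetric about ν, with $\mathrm{KL}(Q\|\nu)\le\chi^2(Q\|\nu)\le400\beta^2$. Pair the symbols, and give each pair opposite perturbations $\pm20\beta/S$. Sign patterns that differ on at least a tenth of the pairs are at distance at least $2\beta$. Greedy packing and Hoeffding's inequality give $H(2\beta)\ge0.16S$. Theorem 4.4 gives the lower bound on $n$.

*Item 3.* Use a binary alphabet. The null emits 0 at every query, and alternative $j$ emits 1 at query $j$ only. Each enlarged channel is defined by one halfspace, and those of the null and of alternative $j$ are disjoint at query $j$. So $K(0,\sigma)=1$. Under the null, a learner with $n$ episodes uses some query $j$ with probability at most $n/m$. Its errors under the null and under alternative $j$ then sum to at least $1-n/m$, which forces $n\ge m/3$.

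*Item 4.* Let $X$ be the simplex on $\mathcal Z$. For each $A$ with $|A|=S/2$, take the channel $\{U_A\}$ and the loss $\mathrm{Gap}_A(x)=1-x(A)$. Each $U_A$ has divergence $\log2$ from $U_{\mathcal Z}$. Returning the point mass at the first symbol gives expected gap at most σ.

Suppose $|F|<e^{s^2S}/20$ and draw $A$ uniformly. Hoeffding's inequality for sampling without replacement gives

$$\mathbb P\{A\notin C_F(U_{\mathcal Z},s)\}\le2|F|e^{-s^2S}<0.1.$$

Every policy has average gap $1/2$ over $A$, so $\Gamma(C_F(U_{\mathcal Z},s))\ge0.4$. □
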